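# Identification of causal effects in linear models: how many regressions are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract** The instrumental variable (IV) formula and the formulas of Stanghellini and Pakpahan recover a confounded direct effect from two univariate regressions. We study how far this economy extends in Gaussian directed acyclic graph models with $n$ observed variables and one latent confounder. A regression is taken to return its coefficients and residual variance. For every $n\ge7$ we construct a graph in which the effect is generically identified by a rational formula, but not by fewer than $n-2-\lfloor\log_2(n-2)\rfloor$ regressions. The bound holds even for adaptively chosen IV regressions among arbitrary linear combinations of the variables. It is asymptotically sharp, since $n-1$ ordinary regressions suffice whenever the effect is identified. We also count the products of two linear forms needed to write an influence function of the effect. For an IV estimator one is enough, while the worst case with one latent variable is $n-\log_2 n+O(\log\log n)$.

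**Keywords** Causal effect · Confounder · Directed acyclic graph · Identification · Inertia · Influence function · Lower bound

**Mathematics Subject Classification** Primary 62H22; Secondary 62J05, 15A63

## 1 Introduction

When an unmeasured variable $U$ acts on both a treatment $X$ and a response $Y$, the direct effect $\alpha_{yx}$ has to be reconstructed from their associations with other variables. In the best known cases little is needed. With an instrument $W$, one regresses $Y$ on $W$, regresses $X$ on $W$, and divides the slopes.

Stanghellini and Pakpahan (2015), building on Stanghellini and Wermuth (2005) and Kuroki and Pearl (2014), showed that such simplicity can survive the failure of the IV assumptions. Under their conditions on two auxiliary variables $Z,W$ and a covariate set $C$, their formula (8.2) reads

$$
\alpha_{yx}=\frac{\beta_{yx\cdot zwc}\,\beta_{wz\cdot yxc}-\beta_{wx\cdot yzc}\,\beta_{yz\cdot xwc}}{\beta_{wz\cdot yxc}+\beta_{yz\cdot xwc}\,\beta_{wy\cdot xzc}}. \tag{1.1}
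$$

However large $C$ is, this involves two regressions, with responses $Y$ and $W$. It is natural to hope that every effect identified in the presence of one latent variable can be obtained from a comparably short series.

Later work has greatly enlarged the class of effects known to be identified. Leung et al. (2016) treat one latent source. The half-trek criterion of Foygel et al. (2012) has been extended to explicit latent variables by Barber et al. (2022), Sturma and Drton (2025) and Hochsprung et al. (2026). These half-trek methods solve a sequence of linear systems. Mareis et al. (2026) derive influence functions of half-trek estimators, Hollering et al. (2026) compute identifying formulas of lowest degree, and Dörfler et al. (2024) study the complexity of deciding identifiability. We know of no earlier lower bound on the number of regressions that any method must use for an effect that is identified.

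We show that one latent variable can force almost one regression per observed variable. Our bound is $n-2-\lfloor\log_2(n-2)\rfloor$ for a suitable graph with $n\ge7$ observed nodes, whereas $n$ regressions reveal the whole covariance matrix. The bound applies to adaptive procedures, including those in which the instruments are built from earlier results.

The question is related to the study of matrices through matrix–vector products, where linear lower bounds are known for tasks such as computing a rank or a smallest eigenvalue (Sun et al. 2019; Braverman et al. 2020). We use the standard device of that literature, a perturbation that the queries cannot see. We combine it with the inertia argument for sums of products familiar from Graham and Pollak (1971). The main work is to find a graph whose identifying formula has an almost definite gradient.

Sections 2 and 3 fix the models and the notion of a series of regressions. Section 4 shows that one ordinary regression never identifies a confounded effect. Section 5 contains the lower bound and Sect. 6 the upper bounds. Section 7 treats influence functions, for which the logarithmic term is shown to be real. An example is in Sect. 8 and conclusions are in Sect. 9. Proofs are in the appendices.

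## 2 Directed acyclic graph models

Let $G$ be a directed acyclic graph (DAG), with nodes ordered so that parents precede children. The centered Gaussian vector $\tilde V$ of all variables satisfies

$$
A\tilde V=\epsilon,\qquad \operatorname{cov}(\epsilon)=\Omega=\operatorname{diag}(\omega_v). \tag{2.1}
$$

Here $A$ is lower triangular with unit diagonal, $A_{vj}=-\alpha_{vj}$ if $j\to v$, and the other entries are zero. The parameter $\theta$ consists of the real numbers $\alpha_{vj}$ and the positive numbers $\omega_v$.

The $n$ observed variables form a vector $V$ with covariance matrix $\Sigma=\Sigma(\theta)$. Throughout, $X$ and $Y$ are observed, $U$ is latent, and $G$ contains $X\to Y$ and $X\leftarrow U\to Y$. Except in Theorem 1, $U$ is the only latent variable. It may have parents.

A statement holds for *generic* $\theta$ if it holds outside the zero set of a nonzero polynomial. The effect is *identified* if $\alpha_{yx}=\varphi(\Sigma(\theta))$ for some function $\varphi$ and generic $\theta$. It is *rationally identified* if $\varphi$ can be taken rational. We write $e_j$ for a coordinate vector.

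## 3 Series of univariate regressions

**Definition 1** (*Regression*) A regression is specified by a response $a^TV$, regressors $S^TV$ and instruments $Z^TV$, where $a\in\mathbb R^n$ and $S,Z$ are $n\times p$ matrices. If $Z^T\Sigma S$ is nonsingular, put

$$
\beta=(Z^T\Sigma S)^{-1}Z^T\Sigma a,\qquad r=a-S\beta. \tag{3.1}
$$

The *output* consists of $\beta$ and the residual variance $r^T\Sigma r$. The *extended output* also contains $\Sigma r$, the covariances of the residual with all observed variables.

The regression is *least-squares* if $Z=S$. It is *ordinary* if, in addition, the response and the regressors are distinct observed variables.

**Definition 2** (*Procedure*) A procedure with $k$ regressions chooses at most $k$ regressions in turn, each as an arbitrary function of the previous outputs. It then returns an arbitrary function of all the outputs. It *identifies* $\alpha_{yx}$ if it is defined and returns $\alpha_{yx}$ for generic $\theta$.

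The procedure may depend on $G$, and the number of regressors is unrestricted. It has no other access to $\Sigma$. In particular, the covariance matrix of the regressors is not part of the output. Each linear system solved by the latent-factor half-trek criterion (Barber et al. 2022, Eq. (3.2)) or by the latent-subgraph criterion (Sturma and Drton 2025, Eq. (3.1)) is one regression in this sense.

## 4 The confounding problem

**Theorem 1** *Let $G$ contain $X\to Y$ and $X\leftarrow U\to Y$, with $U$ latent and any number of other latent nodes. Then the output of a single ordinary regression does not identify $\alpha_{yx}$.*

*Proof* See Appendix A. □

The theorem rules out every function of the coefficients and the residual variance, for every choice of response. Thus the IV formula and (1.1) use the fewest ordinary regressions possible.

## 5 A lower bound for the identification of $\alpha_{yx}$

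Let $n\ge7$. Number the observed nodes $1,\dots,n$, with $X=V_1$ and $Y=V_n$.

Among the nodes $3,\dots,n-1$, call those of the form $2^j+1$ *hubs*. Each remaining node $v$ in this range is a *satellite* of the largest hub $z<v$, so that $z<v\le2z-2$. For $v\ge4$ put

$$
m(v)=\begin{cases}v-z+2&\text{if $v$ is a satellite of $z$},\\ 2&\text{if $v$ is a hub or $v=n$}.\end{cases} \tag{5.1}
$$

The satellites of $z$ have distinct values of $m$, all in $\{3,\dots,z\}$.

**Definition 3** (*The graph $G_n$*) The latent node $U$ is a parent of every observed node. Nodes $1,2,3$ have no other parent. Each node $v\ge4$ has as observed parents all of $1,\dots,v-1$ except $m(v)$.

Write
$$k_n=n-2-\lfloor\log_2(n-2)\rfloor .$$

**Theorem 2** *For $n\ge7$, the model of $G_n$ has the following properties.*

1. *The effect $\alpha_{yx}$ is rationally identified.*
2. *There is a nonempty open set $\Theta_0$ such that, for every $\theta\in\Theta_0$ and every matrix $R$ with $n$ rows and fewer than $k_n$ columns, there are parameters $\theta_+,\theta_-$ with*
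$$
\Sigma(\theta_+)R=\Sigma(\theta)R=\Sigma(\theta_-)R,\qquad \alpha_{yx}(\theta_+)>0>\alpha_{yx}(\theta_-).
$$
3. *No procedure with fewer than $k_n$ regressions identifies $\alpha_{yx}$, even with extended outputs.*

*Proof* See Appendix B. □

In part 2, $R$ may depend on the true parameter. Suppose that fewer than $k_n$ linear combinations of the variables are selected, in any way, and their covariances with every observed variable are reported. On $\Theta_0$, these moments leave even the sign of the effect undetermined.

## 6 Upper bounds

**Theorem 3** *Suppose that $G$ has one latent node and that $\alpha_{yx}$ is identified.*

1. *It is identified by $n-1$ ordinary regressions fixed in advance.*
2. *If every node has at most $d$ parents, it is identified by $2d+3$ least-squares regressions among linear combinations of the variables, fixed in advance.*

*Proof* See Appendix C. □

The worst case over graphs with one latent node therefore lies between $k_n$ and $n-1$. This holds both for ordinary regressions and for the general ones of Definition 1. For $n=100$ the bounds are 92 and 99.

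Part 2 shows that a graph with the properties in Theorem 2 must have nodes with many parents. Its order is also correct. For $d\ge6$, no node of $G_{d+1}$ has more than $d$ parents, and this graph requires at least $d-1-\lfloor\log_2(d-1)\rfloor$ regressions.

## 7 How far beyond instrumental variables?

Call a symmetric matrix $M$ a *gradient* of $\alpha_{yx}$ at $\theta$ if

$$
d\alpha_{yx}=\operatorname{tr}(M\,d\Sigma) \tag{7.1}
$$

for every variation of the parameter at $\theta$. A rationally identified effect has a gradient at generic $\theta$. Scaling all error variances by a common factor shows that $\operatorname{tr}(M\Sigma)=0$.

Consider an estimator that is a smooth function of the sample covariance matrix and is consistent near $\theta$. By the delta method, its influence function is $V^TMV$ for some gradient $M$.

**Definition 4** (*IV length*) The IV length of $\alpha_{yx}$ at $\theta$ is the least $k$ such that, for some gradient $M$ and vectors $r_i,s_i$,
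$$V^TMV=\sum_{i=1}^k(s_i^TV)(r_i^TV).$$

Differentiating (3.1) gives $d\beta=(Z^T\Sigma S)^{-1}Z^T(d\Sigma)r$. Hence a coefficient of a single IV regression has length one: its influence function is an instrument times a residual. This covers the effect in (1.1). By formula (8.1) of Stanghellini and Pakpahan (2015), that effect is the coefficient of $X$ in the regression of $Y$ on $(X,W,C)$ with instruments $(X,Z,C)$.

**Theorem 4**

1. *In $G_n$, $n\ge7$, the IV length of $\alpha_{yx}$ is at least $n-2-\lfloor\log_2(n-2)\rfloor$ on $\Theta_0$.*
2. *In every DAG with $n$ observed nodes and one latent node, and at every $\theta$ where a gradient exists, the IV length is at most*
$$n-\log_2n+\log_2(7+\log_2n).$$

*Proof* See Appendix D. □

The largest IV length is thus $n-\log_2n+O(\log\log n)$. The lower bound concerns all smooth consistent estimators based on the sample covariance matrix, however they are computed.

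## 8 An example with seven variables

In $G_7$ the hubs are 3 and 5. The nonadjacent observed pairs are $12$, $13$, $23$, $34$, $25$, $36$ and $27$.

Take unit variances for $U$ and all errors, and let each of the following variables equal $U$ plus its own error:

$$
\begin{gathered}
R_1=V_1,\quad R_2=V_2,\quad R_3=V_3,\quad R_4=V_4-V_1,\\
R_5=V_5-V_1+V_3,\quad R_6=V_6-2V_1,\quad R_7=V_7 .
\end{gathered}
$$

The construction of Appendix B gives the unique influence function

$$
-R_1R_2-2R_2R_3+R_3R_4+R_3R_6+R_5R_6+R_7(R_1+3R_2-R_4-R_5-2R_6).
$$

On the subspace $(R_1,\dots,R_7)=(2a,a,-b,b,-c,c,0)$ this form equals

$$
-2(a-b/2)^2-\tfrac12(b+c)^2-\tfrac12c^2,
$$

which is negative definite. Any two regressions leave one direction of this subspace unexplored, and adding variance in that direction changes the effect. So $\alpha_{yx}$ has a rational formula, but none built from two regressions as (1.1) is. The obstruction persists at nearby parameters, where all arrows may have nonzero coefficients.

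## 9 Conclusions

With one latent variable, every identified effect can be obtained from a series of univariate regressions. In the worst case, however, the series is almost as long as one that reveals the entire covariance matrix. Adaptive choices and constructed instruments can reduce the worst-case length by at most $1+\lfloor\log_2(n-2)\rfloor$.

We have not determined the exact worst-case number of regressions within this gap. Theorem 4 shows that an argument based only on the inertia of a gradient cannot remove the logarithm.

## Appendix A: Proof of Theorem 1

We use two standard facts.

- Two nodes outside a set $S$ are d-connected given $S$ if and only if they are joined by an *open walk*. This is a walk, possibly with repeated nodes, whose colliders are in $S$ and whose other nodes are not (Koster 2002).
- In a Gaussian DAG model, a partial covariance vanishes identically in $\theta$ if and only if the corresponding d-separation holds (Spirtes et al. 2000, Chap. 3).

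Suppose that the regression of $V_v$ on $V_S$ identifies $\alpha_{yx}$, and let $R=r^TV$ be its residual. At a generic $\theta$ the output map has locally constant rank, and $\alpha_{yx}$ is constant on its local level sets. So $d\alpha_{yx}$ is a linear combination of the differentials of the outputs. These are $\Sigma_{SS}^{-1}((d\Sigma)r)_S$ and $r^T(d\Sigma)r$. Hence

$$d\alpha_{yx}=s^T(d\Sigma)r$$

for a vector $s$ supported on $S\cup\{v\}$.

Put $T=s^TV$, and expand $R=\sum_j\rho_j\epsilon_j$ and $T=\sum_j\tau_j\epsilon_j$. Comparing the coefficients of $d\omega_j$, and of $d\alpha_{jp}$ for each arrow $p\to j$, gives

$$
\rho_j\tau_j=0,\qquad \rho_j\operatorname{cov}(\tilde V_p,T)+\tau_j\operatorname{cov}(\tilde V_p,R)=\mathbf 1\{(j,p)=(y,x)\}. \tag{A.1}
$$

The first relation yields $0=\operatorname{cov}(R,T)=s_v\operatorname{var}(R)$. Thus $T$ is a combination of $V_S$. We take $\theta$ such that each of the rational functions $\rho_x$ and $\operatorname{cov}(U,R)$ is nonzero unless it vanishes identically.

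*Case 1: $\rho_y\ne0$.* Then $\tau_y=0$, and (A.1) gives $\operatorname{cov}(X,T)\ne0$.

Split each of $\epsilon_x,\epsilon_y$ into two independent parts, and represent one part by a new parent, $x^*$ or $y^*$. For $j\in\{x,y\}$, the function $\rho_j$ is not identically zero exactly when $j^*$ and $v$ are d-connected given $S$. So there is an open walk that starts with $y^*\to Y$ and ends at $v$. Replace its first edge by

- $x^*\to X\to Y$ if $X\notin S$;
- $x^*\to X\leftarrow U\to Y$ if $X\in S$.

The new walk is open, so $\rho_x\neq0$. By (A.1), $T$ is then uncorrelated with $\epsilon_x$ and with every parent of $X$. Hence $\operatorname{cov}(X,T)=0$, a contradiction.

*Case 2: $\rho_y=0$.* Applying (A.1) to $X\to Y$ and $U\to Y$ gives

$$\tau_y\ne0,\qquad \operatorname{cov}(X,R)\ne0,\qquad \operatorname{cov}(U,R)=0.$$

Thus $X\notin S$, and there is an open walk, possibly trivial, from $v$ to $X$. Since $\tau_y\ne0$, a directed path, possibly trivial, leads from $Y$ to $S$. Stop it at its first node $w$ in $S$. Extend the walk by

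$$X\to Y\to\cdots\to w\leftarrow\cdots\leftarrow Y\leftarrow U.$$

The result is open, so $\operatorname{cov}(U,R)\ne0$, again a contradiction. □

## Appendix B: Proof of Theorem 2

### B.1 A description of gradients

This subsection applies to any DAG with one latent node $u$. Given a symmetric $M$, add a zero row and column for $u$ to obtain $\tilde M$. Put $N=A^{-T}\tilde MA^{-1}$, so that $V^TMV=\epsilon^TN\epsilon$. The matrices obtained in this way are exactly the symmetric $N$ with

$$NAe_u=0. \tag{B.1}$$

Leading blocks of $A$ are invertible, so there are unique numbers $c_{vm}$, $m<v$, with

$$
N_{vj}\,\omega_j=\sum_{m<v}c_{vm}A_{jm}\qquad(j<v). \tag{B.2}
$$

**Lemma 1** *The matrix $M$ is a gradient if and only if $N$ has zero diagonal, $c_{yx}=1/2$, and $c_{vm}=0$ for every other arrow $m\to v$.*

*Proof* Put $E=-(dA)A^{-1}$, which is strictly lower triangular. With $\tilde\Sigma=A^{-1}\Omega A^{-T}$ we have $A(d\tilde\Sigma)A^T=d\Omega+E\Omega+\Omega E^T$. Therefore

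$$
\begin{aligned}
\operatorname{tr}(M\,d\Sigma)&=\sum_vN_{vv}\,d\omega_v+2\sum_{j<v}N_{vj}\omega_jE_{vj}\\
&=\sum_vN_{vv}\,d\omega_v+2\sum_{m\to v}c_{vm}\,d\alpha_{vm},
\end{aligned}
$$

where we used (B.2) and $EA=-dA$. Compare with (7.1). □

These matrices play a role similar to that of stress matrices in low-rank completion (Singer and Cucuringu 2010).

### B.2 The identifying formula

In $G_n$, rescale $U$ to unit variance and write the equations of the observed variables as $BV=\delta U+\epsilon$. Put

$$\gamma=B^{-1}\delta,\qquad H=\operatorname{cov}(V\mid U)=\Sigma-\gamma\gamma^T .$$

As in Stanghellini and Wermuth (2005), it is enough to find $\gamma$ up to sign. We add one node at a time, as in the subgraph extension of Leung et al. (2016). Their odd-cycle condition already shows that $G_n$ is generically finitely identifiable.

The first three nodes give

$$
\gamma_1^2=\frac{\sigma_{12}\sigma_{13}}{\sigma_{23}},\qquad \gamma_2=\frac{\sigma_{12}}{\gamma_1},\qquad \gamma_3=\frac{\sigma_{13}}{\gamma_1}. \tag{B.3}
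$$

For $v\ge4$ let $P=\{1,\dots,v-1\}$. The coefficients of $V_P$ in the equation of $V_v$ are $H_{PP}^{-1}H_{Pv}$, and the one in position $m(v)$ is zero. With $h=H_{PP}^{-1}e_{m(v)}$, this says

$$
\gamma_v=\frac{h^T\Sigma_{Pv}}{h^T\gamma_P}. \tag{B.4}
$$

The right side involves only $\Sigma$ and $\gamma_P$. Since $H_{PP}^{-1}=B_{PP}^T\Omega_{PP}^{-1}B_{PP}$, its denominator equals

$$
D_v=\sum_{j<v}B_{j,m(v)}\,\delta_j/\omega_j .
$$

This is not identically zero, because $B$ has unit diagonal.

Call $\theta$ *regular* if $\delta_1\delta_2\delta_3\prod_{v\ge4}D_v\ne0$. At regular points, (B.3) and (B.4) express $\gamma_1^2$ and every $\gamma_v/\gamma_1$ rationally in $\Sigma$. Hence $H$, $B$ and $\alpha_{yx}=\varphi(\Sigma)$ are rational in $\Sigma$. This proves part 1.

Now let $\theta$ be regular, and apply the recursion to any symmetric $\Sigma'$ near $\Sigma(\theta)$, keeping the sign of $\gamma_1$. It produces a vector $\gamma'$ and a positive definite $H'$. By (B.3) and (B.4), the triangular decomposition of $H'$ has all the zeros required by $G_n$. Setting $\delta'=B'\gamma'$, and restoring the original scale of $U$, we obtain a parameter with covariance matrix $\Sigma'$.

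Thus the parametrization has a smooth local right inverse through every regular point. At such a point the gradient is unique and equals the derivative $M(\Sigma)$ of $\varphi$.

### B.3 An almost definite gradient

**Lemma 2** *There is a regular $\theta_0$ with $\alpha_{yx}=0$ at which the gradient is definite on a subspace of dimension $k_n$.*

*Proof* Take all $\omega_v=1$. We construct $B$, $\delta$ and a symmetric $n\times n$ matrix $N$. Entries of $N$, and off-diagonal entries of $B$, are zero unless specified. Write $N(f,f')=f^TNf'$.

*Step 1: hubs and satellites.* Treat the hubs $z$ in increasing order, choosing a number $L=L_z>0$ for each. For a satellite $v$ of $z$, write $m=m(v)$. Put $t_v=1$ if $m<z$, and $t_v=L$ if $m=z$. Set

$$
B_{zm}=L/t_v,\qquad B_{wm}=2L/t_v\quad(z<w<v),
$$

and then

$$
N_{vj}=t_vB_{jm}\qquad(j<v). \tag{B.5}
$$

When $m=z$, the first assignment just says $B_{zz}=1$. The satellites of $z$ use distinct columns, all numbered 3 or higher. So the assignments do not conflict, and every missing arrow keeps a zero coefficient. Later hubs alter only later rows of $B$.

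For satellites $w<v$ of $z$ we now have $N_{vz}=N_{wz}=L$ and $N_{vw}=2L$. This block is $L$ times the distance matrix of a star. The vectors $f_v=e_v-e_z$ satisfy

$$N(f_v,f_v)=-2L,\qquad N(f_v,f_w)=0 .$$

For $j<z$, the entries $N_{vj}$ do not depend on $L$, and $N_{zj}=0$. Hence the products of the new vectors with those of earlier hubs do not depend on $L$. Taking each $L_z$ large enough in turn makes $N$ negative definite on the span of all the $f_v$. Their number is

$$n-3-\lfloor\log_2(n-2)\rfloor=k_n-1 .$$

*Step 2: the loadings.* Put $\delta_1=\delta_2=\delta_n=1$. Choose $\delta_3,\dots,\delta_{n-1}$ so that $\delta_3\ne0$, $D_v\ne0$ for every satellite $v$, and

$$
\kappa=\tfrac12\sum_{i,j=4}^{n-1}N_{ij}\delta_i\delta_j\ne0 .
$$

This is possible because each of these polynomials is nonzero. For $\kappa$, note that $n\geq 7$ and $N_{56}=L_5$. The second column of $B$ is $e_2$, so $D_v=1$ for the other nodes $v\ge4$.

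*Step 3: nodes $1$, $2$ and $n$.* For $3\le i\le n-1$ put $g_i=\sum_{j=3}^{n-1}N_{ij}\delta_j$. Set

$$
N_{12}=-\kappa,\qquad N_{23}=-g_3,\qquad N_{n1}=\kappa,\qquad N_{n2}=\kappa+g_3\delta_3,
$$

$$
N_{nj}=-g_j,\qquad B_{j1}=-g_j/\kappa\qquad(4\le j\le n-1).
$$

No $m(v)$ equals 1, so (B.5) and the $D_v$ are unaffected. The resulting parameter $\theta_0$ is regular, and $\alpha_{yx}=-B_{n1}=0$.

Direct substitution gives $(N\delta)_i=0$ for $i<n$. Also $\sum_{j=4}^{n-1}g_j\delta_j=2\kappa+g_3\delta_3$, which gives $(N\delta)_n=0$. Thus $N\delta=0$. Moreover,

$$
N_{nj}=\kappa B_{j1}+N_{n2}B_{j2}\qquad(j<n). \tag{B.6}
$$

Add to $N$ a zero row and column for $U$. Then $N\delta=0$ is (B.1). The coefficients in (B.2) are as follows.

- In rows 2 and 3, only missing arrows can have nonzero coefficients.
- In the rows of the other hubs, all coefficients vanish.
- In a satellite row $v$, only $c_{v,m(v)}$ is nonzero, by (B.5).
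- In row $n$, (B.6) gives $c_{n1}=\kappa$. The only other coefficient that can be nonzero belongs to the missing arrow $2\to n$.

By Lemma 1, $M=B^TNB/(2\kappa)$ is the gradient at $\theta_0$.

*Step 4: one more direction.* Let $f_0=e_2+t\kappa e_1$. Then $N(f_0,f_0)=-2t\kappa^2$, while $N(f_0,f_v)$ does not depend on $t$. For large $t$, the form $N$ is negative definite on the $k_n$-dimensional span $F$ of $f_0$ and the $f_v$. Hence $M$ is definite on $B^{-1}F$. □

### B.4 Proof of parts 2 and 3

Let $\mathcal E$ be the subspace in Lemma 2, and let $\Sigma_0=\Sigma(\theta_0)$. Choose $\eta,\mu>0$ such that, on the ball $\|\Sigma-\Sigma_0\|<2\eta$ in the Frobenius norm, the local right inverse is defined and

$$|w^TM(\Sigma)w|\ge\mu\qquad\text{for all unit vectors } w\in\mathcal E .$$

Let $\Theta_0$ be the set of regular $\theta$ with $\|\Sigma(\theta)-\Sigma_0\|<\eta$ and $|\alpha_{yx}|<\mu\eta$. It is open and contains $\theta_0$.

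Take $\theta\in\Theta_0$, and let $R$ have fewer than $k_n$ columns. There is a unit vector $w\in\mathcal E$ with $w^TR=0$. For $|t|\le\eta$, the matrices

$$\Sigma_t=\Sigma(\theta)+t\,ww^T$$

belong to the model and satisfy $\Sigma_tR=\Sigma(\theta)R$. The derivative of $\varphi(\Sigma_t)$ is $w^TM(\Sigma_t)w$, which has constant sign and absolute value at least $\mu$. So $\varphi(\Sigma_\eta)$ and $\varphi(\Sigma_{-\eta})$ have opposite signs. This proves part 2.

Suppose that a procedure with fewer than $k_n$ regressions identifies $\alpha_{yx}$. Run it at a point $\theta\in\Theta_0$ outside its exceptional set. Let the columns of $R$ be its residual vectors, and form $\Sigma_t$ as above. The local right inverse through $\theta$ gives parameters $\theta_t$ with $\Sigma(\theta_t)=\Sigma_t$. For small $t$ these avoid the exceptional set, which is closed.

For each regression in the run, $Z^T\Sigma_tS$ remains nonsingular when $t$ is small, and $\Sigma_tr=\Sigma(\theta)r$. Hence $Z^T\Sigma_tr=0$, and the extended output is unchanged. By induction, the procedure makes the same choices at $\theta_t$ as at $\theta$ and returns the same value. But $\alpha_{yx}(\theta_t)\ne\alpha_{yx}(\theta)$ for small $t\ne0$, a contradiction. □

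## Appendix C: Proof of Theorem 3

*Part 1.* Let $V_s$ be the first observed variable. Regress every other observed variable on its observed predecessors. These $n-1$ regressions determine the conditional law of the other observed variables given $V_s$.

For $c>0$ we define a parameter $\theta^{(c)}$ with the same conditional law and with $\operatorname{var}(V_s)=c$. If $s$ has no parent, set $\omega_s=c$. Otherwise its only parent is $U$, and $U$ has no parent. In that case change the marginal variance of $V_s$ to $c$, keep the law of $U$ given $V_s$, and factor the new bivariate law in the order $U\to V_s$. All other equations are retained. Since $X$ precedes $Y$, we have $s\ne y$, so $\alpha_{yx}$ is unchanged.

Suppose that $\alpha_{yx}=\varphi(\Sigma)$ off the zeros of a nonzero polynomial $p$. The function $p(\theta^{(c)})$ is rational in $(\theta,c)$. It is not identically zero, because $c=\sigma_{ss}$ gives back $\theta$. Fix $c>0$ for which it is a nonzero function of $\theta$. Then $\alpha_{yx}=\varphi(\Sigma(\theta^{(c)}))$ for generic $\theta$, and $\Sigma(\theta^{(c)})$ is determined by the outputs.

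*Part 2.* Let $K=\Sigma^{-1}$. For $q\ne0$, take a least-squares regression with $q^Ta=1$ and with the columns of $S$ a basis of $q^\perp$. Then $\Sigma r=(r^T\Sigma r)q$, so this regression gives $Kq$.

We show that $2d+3$ such products generate the field $\mathbb R(K)\subset\mathbb R(\theta)$. They then determine $\Sigma$ for generic $\theta$. The starting point is the familiar recovery of a row with known sparse support from generic products; see Amsel et al. (2024, Proposition 1).

Let $a_v^T$ be row $v$ of $A$. It is supported on the set $F_v$ consisting of $v$ and its parents. The concentration matrix of all the variables is

$$\tilde K=\sum_va_va_v^T/\omega_v .$$

Write $E(U\mid V)=b^TV$, and let $c$ be the last child of $U$. Then $b_c=\alpha_{cu}/(\omega_c\tilde K_{uu})$ is a nonzero element of $\mathbb R(\theta)$.

For a real $n\times(d+1)$ matrix $Q$, form $\tilde Q$ by inserting the row $b^TQ$ in position $u$. The observed rows of $\tilde K\tilde Q$ form $KQ$, and its row $u$ is zero.

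If $v\ne c$ and $u\in F_v$, then $c\notin F_v$. So $b$ is linearly independent of the vectors $e_j$, $j\in F_v\setminus\{u\}$. Since $|F_v|\le d+1$, a generic choice of $Q$ makes the following rows of $\tilde Q$ independent over $\mathbb R(\theta)$:

- those indexed by $F_v$, for each $v\ne c$;
- those indexed by $F_c\setminus\{u\}$.

Row $v$ of $\tilde K\tilde Q$ equals $a_v^T\tilde Q/\omega_v$ plus terms from later nodes. Working backwards, we can therefore solve for every $a_v/\omega_v$ in terms of $KQ$, the $d+1$ entries of $b^TQ$, and $\alpha_{cu}/\omega_c$. Thus $\mathbb R(\theta)$ has transcendence degree at most $d+2$ over $\mathbb R(KQ)$.

Rescaling $U$ changes $\omega_u$ and fixes $K$, so $\omega_u$ is transcendental over $\mathbb R(K)$. Hence $\mathbb R(K)$ has transcendence degree at most $d+1$ over $\mathbb R(KQ)$. After adjoining at most $d+1$ columns of $K$, we obtain a field $\mathbb F$ over which $\mathbb R(K)$ is finite.

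There are finitely many $\mathbb F$-embeddings $\iota$ of $\mathbb R(K)$ into its algebraic closure. Choose a real $q\neq0$ with $(K-\iota K)q\ne0$ for every $\iota$ other than the inclusion. Then $\mathbb F(Kq)=\mathbb R(K)$. At most $(d+1)+(d+1)+1$ products have been used. □

## Appendix D: Proof of Theorem 4

Suppose that a real quadratic form has $\nu_+$ positive and $\nu_-$ negative eigenvalues. The least number of products of two linear forms that sum to it is $\max(\nu_+,\nu_-)$. Indeed, a sum of $k$ products vanishes on a subspace of codimension at most $k$, so it cannot be definite on a subspace of dimension greater than $k$. Conversely, diagonalize the form and pair positive squares with negative ones.

*Part 1.* On $\Theta_0$ the gradient is unique and is definite on $\mathcal E$, which has dimension $k_n$.

*Part 2.* Number all the nodes, including $U$, as $1,\dots,n+1$. By Lemma 1, gradients correspond to the solutions of the $n+1$ linear equations (B.1). The unknowns are the coefficients $c_{vm}$ of the missing arrows. A solvable system of $n+1$ linear equations has a solution with at most $n+1$ nonzero unknowns. Fix such a solution and its matrix $N$.

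Call a node $v\ne y$ *empty*, *simple* or *multiple* according as it has zero, one or several nonzero coefficients $c_{vm}$. Count $y$ as multiple. Let there be $z$ empty and $e$ multiple nodes, and hence $n+1-z-e$ simple ones. Then

$$(n+1-z-e)+2(e-1)\le n+1,\qquad\text{so}\qquad e\le z+2 .$$

Let $\nu_v$ be the number of negative eigenvalues of the leading $v\times v$ block of $N$, with $\nu_0=0$. Each increment is 0 or 1. Call $v$ *flat* if $\nu_v=\nu_{v-1}$. An empty node adds a zero row and column, so it is flat. List the flat nodes as $1=a_1<\dots<a_h$, and put $a_{h+1}=n+2$. Then

$$\nu_-=n+1-h,\qquad e\le h+2. \tag{D.1}$$

Fix $i$ and write $a=a_i$. Let $J$ be the set of nodes strictly between $a$ and $a_{i+1}$, and let $F=\operatorname{span}(e_1,\dots,e_a)$.

No nonzero vector $f$ supported on $J$ can be $N$-orthogonal to $F$ and satisfy $N(f,f)=0$. Otherwise adjoining $f$ to $F$ would add no negative eigenvalue, and the remaining $|J|-1$ dimensions could add at most $|J|-1$. But every node of $J$ adds one.

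For a simple node $v\in J$, let $m_v$ be the index of its nonzero coefficient. The arrow $m_v\to v$ is missing. The observation above has two consequences.

- **Each $m_v$ is at most $a$.** If $m_v>a$, then (B.2) and the triangularity of $A$ make $f=e_v$ orthogonal to $F$. Also $N_{vv}=0$.
- **The $m_v$ are distinct.** If $v<w$ and $m_v=m_w=m$, put $f=e_w/c_{wm}-e_v/c_{vm}$. By (B.2), $f$ is orthogonal to $F$. Also $N_{wv}=c_{wm}A_{vm}/\omega_v=0$, so $N(f,f)=0$.

Thus $J$ contains at most $a_i$ simple nodes. If it contains $p_i$ multiple nodes, then

$$a_{i+1}+1\le2(a_i+1)+p_i .$$

Iterating from $a_1=1$ and using (D.1),

$$n+3\le2^{h+1}+2^{h-1}e\le2^{h-1}(h+6).$$

If $h-1\ge\log_2n$, then $\nu_-\le n-\log_2n$. Otherwise $h+6<7+\log_2n$, and the last display gives $h-1\ge\log_2n-\log_2(7+\log_2n)$. In both cases

$$\nu_-\le n-\log_2n+\log_2(7+\log_2n).$$

The same argument applied to $-N$ bounds $\nu_+$. Since $N$ is congruent to $\tilde M$, the result follows. □
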